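# A UNIFORM PENALTY THRESHOLD FOR THE METHOD OF MULTIPLIERS ON REGULAR NONCONVEX QUADRATIC PROGRAMS, AND ITS EXPONENTIAL WORST CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the penalty parameter of a bound-constrained augmented Lagrangian method for a nonconvex quadratic program (QP) can be chosen once, from the Hessian $H$ and the constraint matrix $A$ alone. The answer is yes if the subproblems are solved by warm-started gradient projection with a filter as the stopping test, and if $(H,A)$ is *regular*, meaning that the stationary points of each equality-constrained subproblem share one objective gradient. Convex, concave, and generic indefinite objectives qualify for every $A$. Above an explicit threshold, the primal and dual iterates converge to a KKT pair from every starting point, for every linear term and right-hand side for which the QP has a solution. No proximal term, multiplier safeguard, or assumption on the iterates is needed. For $n$ variables and fixed linesearch constants, the threshold is $2^n$ times a polynomial in $\|H\|$, $\|A\|$, and the norms of the pseudoinverses of the KKT matrices.

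An exponential factor is unavoidable. We construct a concave QP with a rank-one Hessian for which these norms are polynomial in $n$. On this QP, first-order multiplier updates started from zero oscillate forever, for every subproblem solver that meets a unit tolerance and every sequence of penalty parameters between $5$ and $2^{(n-1)/2}/10$.

**Key words.** quadratic programming, augmented Lagrangian, penalty parameter, gradient projection, filter methods, Klee–Minty cube

**AMS subject classifications.** 65K05, 90C20, 90C26

## 1. Introduction.

Nonconvex quadratic programs (QPs) often come in families that share their matrices and differ only in their vectors, as in parametric optimization and predictive control. Bound-constrained Lagrangian (BCL) methods suit such problems because they need only matrix-vector products and are easily warm started. Their main parameter is the penalty $\rho$, and it is natural to want one value that serves the whole family.

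Friedlander and Leyffer [11] observe that, for linear constraints, the curvature of the augmented Lagrangian does not depend on the multipliers. Their filter method, QPFIL, accordingly computes $\rho$ from the Hessian $H$, the constraint matrix $A$, and the current active set, aiming at twice the value that makes the current face convex. Their analysis assumes that the iterates are bounded and have either a single limit point or a limit point that satisfies a second-order sufficiency condition. It therefore says little about iterates that keep changing faces.

This suggests a question. *Is there a penalty parameter, depending on the problem only through $H$ and $A$, for which the method of multipliers converges for all vector data and all starting points? If so, is its size determined by the conditioning of the individual faces?*

We answer the first part affirmatively for *regular* pairs $(H,A)$ and gradient-projection inner iterations, assuming that the QP has a solution (Theorem 3.7). Regular pairs include all those with $H$ positive or negative semidefinite, and almost all others. The subproblems may remain nonconvex for every $\rho$, and the limit need not be isolated or nondegenerate. The key estimate is that a whole run of gradient projection, however long, achieves a decrease proportional to the square of its displacement in the range of $H$. The constant is independent of the vector data and of all large $\rho$, but it involves the number of active sets visited.

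The answer to the second part is negative. We exhibit a concave QP, all of whose faces are polynomially conditioned, on which first-order multiplier updates fail for every sequence of penalties between $5$ and $2^{(n-1)/2}/10$ (Theorem 5.2). The failure occurs for every solver that meets a fixed subproblem tolerance. For polynomially conditioned regular pairs, the worst-case threshold is thus $2^{\Theta(n)}$.

### 1.1. The quadratic program.

The problem is

$$
\text{(GQP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Ax=b,\quad x\ge0,
$$

with $H$ symmetric and $A\in\mathbb R^{m\times n}$ of any rank.

*Notation.* Norms are 2-norms, and $\min$ and $\max$ act componentwise on vectors. Put

$$
\mathcal L_\rho(x,y)=f(x)-y^T(Ax-b)+\tfrac12\rho\|Ax-b\|^2,\qquad \widetilde y(x,y)=y-\rho(Ax-b),
$$

and $z(x,y)=c+Hx-A^Ty$. The function $\mathcal L_\rho(\cdot,y)$ has gradient $z(x,\widetilde y(x,y))$ and Hessian $Q:=H+\rho A^TA$. The optimality and feasibility errors are

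$$
\omega(x,y)=\|\min\{x,z(x,y)\}\|,\qquad \eta(x)=\|Ax-b\|,
$$

and $(x,y)$ is a *KKT pair* if both vanish.

Let $\mathcal I(x)=\{i\mid x_i>0\}$. For an index set $I$, the matrix $A_I$ holds the corresponding columns of $A$, and $H_{II}$ is the corresponding principal submatrix. The pseudoinverse of $B$ is $B^\dagger$. Finally, $P$ is the orthogonal projector onto the range of $H$, and

$$
h=\max\{1,\|H\|\},\qquad \widehat H=H+2hP\succeq hP .
$$

### 1.2. Related work.

For convex problems the method of multipliers converges with any fixed penalty [21]; see [7] for convex QPs. For nonconvex problems the fixed-penalty theory of the classical method is local and uses second-order sufficiency [3, 9]. Global results typically allow the penalty to grow and add a safeguard or a restoration phase [6, 16]. Wang, Yin, and Zeng [22] give a QP on which the method can diverge for any bounded penalty, so some hypothesis is necessary.

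Global convergence with bounded penalties is known for modified methods. QPALM [12] and PDNQP [4] convexify the subproblems with a proximal term. Liu et al. [17] retain the classical multiplier update but take a regularized linearized step, for equality constraints under a uniform rank condition. The closest work is that of Zhang and Luo [24, 25], who treat polyhedral constraints with parameters that do not depend on the right-hand side. Their method uses a convexifying proximal term, an averaged proximal center, and a short dual step. We know of no earlier uniform threshold for the nonconvex bound-constrained method without such devices, and of no lower bound like Theorem 5.2.

Several of our tools are borrowed. The merit function of section 3.2 is a reweighted form of the potential in [24, 25], and Lemma 3.3(b) contains a semidefinite version of the dual error bound in [25]. Lemma 3.2 uses the subdivision argument of Mangasarian and Shiau [20]. Lemma 3.4 is in the spirit of the length estimates of Kurdyka [15] and Josz [14]; the point here is uniformity in $\rho$, $b$, $c$, and $y$. The last stage of the convergence proof follows the error-bound approach of Luo and Tseng [19]. The example of section 5.1 combines a Klee–Minty cube [18] with the approximation of a quadratic by repeated folding, as in [2, 23].

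## 2. A fixed-penalty filter algorithm.

We study the first phase of QPFIL with a constant penalty, no restoration phase, and plain gradient projection as the inner solver. The second phase is added in section 4.

### 2.1. The filter.

We use the acceptance test of [11]. Fix $\beta,\gamma\in(0,1)$ and $U>0$. A *filter* $\mathcal F$ is a finite set of pairs $(\omega',\eta')$ with $\omega'>0$ and $\eta'\ge0$ that contains $(U,0)$. A point with errors $(\omega,\eta)$ is *acceptable* if

$$
\omega\le\beta\omega'\quad\text{or}\quad\eta\le\beta\eta'-\gamma\omega\qquad\text{for each }(\omega',\eta')\in\mathcal F. \tag{2.1}
$$

Every acceptable point has $\omega\le U$, and every point with sufficiently small $\omega$ is acceptable. Dominated entries do not affect the test, so we do not remove them. The following is a quantitative form of [5, Lemma 1].

**Lemma 2.1.** *Suppose that the pairs $(\omega^k,\eta^k)$, $1\le k\le K$, are accepted in turn, and that each one with $\omega^k>0$ is added to the filter. If $\eta^k\le E$ for these $k$, then*

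$$
\sum_{k\le K}\omega^k\le C\bigl(1+\log(1+E)\bigr),
$$

*where $C$ depends only on $\beta$, $\gamma$, and $U$.*

*Proof.* For $j\ge0$, let $k_1<\dots<k_r$ be the indices with $\beta^{j+1}U<\omega^k\le\beta^jU$. Each fails the first test in (2.1) against its predecessor, and hence passes the second. If $r\ge2$, then

$$
\gamma\beta^{j+1}U<\gamma\omega^{k_r}\le\beta\eta^{k_{r-1}}\le\beta^{r-1}E.
$$

Thus $r\le j+2+\log_{1/\beta}(1+E/(\gamma U))$. Multiply by $\beta^jU$ and sum over $j$. ∎

### 2.2. Algorithm statement.

Fix $\sigma\in(0,1)$ and $0<t_{\min}\le t_{\max}$. A *gradient-projection step* for $\mathcal L=\mathcal L_\rho(\cdot,y)$ is

$$
x^{(j)}=\max\{x^{(j-1)}-t_j\nabla\mathcal L(x^{(j-1)}),0\},\qquad \Delta_j:=x^{(j)}-x^{(j-1)},
$$

where $t_j\in[t_{\min},t_{\max}]$ satisfies

$$
D_j:=\mathcal L(x^{(j-1)})-\mathcal L(x^{(j)})\ge\sigma\|\Delta_j\|^2/t_j. \tag{2.2}
$$

Condition (2.2) holds whenever $t_j\|Q\|\le2(1-\sigma)$. We take $t_{\min}$ to satisfy this inequality, so it may depend on $\rho$. Constant steps and Armijo backtracking are both covered.

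> **Algorithm 1: Fixed-penalty filter method.**
>
> **Inputs:** $x^0\ge0$, $y^0$, $\rho>0$, and a filter $\mathcal F$. For $k=1,2,\dots$:
>
> 1. Starting at $x^{(0)}=x^{k-1}$, take gradient-projection steps for $\mathcal L_\rho(\cdot,y^{k-1})$. Stop at the first $j\ge1$ for which $(x^{(j)},\widetilde y(x^{(j)},y^{k-1}))$ is acceptable, or at any later such $j$.
> 2. Set $x^k=x^{(j)}$ and $y^k=y^{k-1}-\rho(Ax^k-b)$.
> 3. Set $\omega^k=\omega(x^k,y^k)$ and $\eta^k=\eta(x^k)$. If $\omega^k>0$, add $(\omega^k,\eta^k)$ to $\mathcal F$.

### 2.3. Regular pairs and the penalty parameter.

For a symmetric matrix $G$, let

$$
K_I(G)=\begin{pmatrix}-G_{II}&A_I^T\\A_I&0\end{pmatrix}.
$$

Thus $K_I(H)$ is the KKT matrix of the equality-constrained QP (EQP) in which the variables outside $I$ are fixed at zero and the other bounds are dropped.

**Definition 2.2** (regular pair). *The pair $(H,A)$ is regular if, for every $I$, every $d$ supported on $I$, and every $w$, the equation $K_I(H)(d_I,w)=0$ implies $Hd=0$.*

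Equivalently, $\nabla f$ takes the same value at all stationary points of any one EQP. A related condition, for a single face with a semidefinite reduced Hessian, appears in [1].

**Lemma 2.3.** *For any $A$, the pair $(H,A)$ is regular in each of the following cases:*

1. *$H$ is positive semidefinite or negative semidefinite;*
2. *$H=B^TSB$, where $B$ is any fixed matrix and the symmetric matrix $S$ lies outside a set of measure zero.*

*Proof.* Let $Z_I$ be the space of null vectors of $A$ supported on $I$. If $K_I(H)(d_I,w)=0$, then $d\in Z_I$ and $Hd\perp Z_I$. In the first case $d^THd=0$ gives $Hd=0$. In the second, the determinant of the form $S$ on the subspace $BZ_I$ is a polynomial in $S$ that is nonzero at the identity. Outside the zero sets of these finitely many polynomials, $SBd\perp BZ_I$ forces $Bd=0$. ∎

We measure the conditioning of the faces by

$$
\chi=\max_I\ \max\bigl\{1,\ \|K_I(H)^\dagger\|,\ \|K_I(\widehat H)^\dagger\|\bigr\}.
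$$

Let $N\ge1$ bound the number of distinct sets $\mathcal I(x^{(j)})$ in any one inner loop. The choice $N=2^n$ is always valid. Our threshold is

$$
\bar\rho=2^{14}\,h^2\chi^3\nu N/\sigma,\qquad\text{where}\quad \nu=1+t_{\max}(h+\|A\|). \tag{2.3}
$$

For comparison, QPFIL raises the penalty to twice

$$
\max\{0,-\lambda_{\min}(H_{II})\}/\sigma_{\min}(A_I)^2 \tag{2.4}
$$

on the faces it visits for which $A_I$ has full row rank. Contrary to [11, Lemma 2.3], exceeding (2.4) need not convexify a face whose reduced Hessian is positive definite. For $H=\left(\begin{smallmatrix}\epsilon&1\\1&0\end{smallmatrix}\right)$ with $\epsilon>0$ and $A=(0\ \ 1)$, the quantity (2.4) is less than $1$, whereas $\rho>1/\epsilon$ is required. The value $2\chi$ does suffice; see the remark after Lemma 3.1.

## 3. Global convergence.

Throughout this section, $(H,A)$ is regular, $\rho\ge\bar\rho$, and (GQP) has a global minimizer, with value $f_{\min}$. In particular $\rho\ge2\chi$. The letter $C$ denotes positive constants that may depend on the problem data, on $\rho$, and on the constants of the algorithm. None of them enters (2.3).

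### 3.1. Preliminaries.

We begin with an estimate on a single face.

**Lemma 3.1.** *Let $G\in\{H,\widehat H\}$ and $0\le\mu\le1/(2\chi)$. Suppose that $d$ is supported on $I$, that $(Gd-A^Tw)_I=g$, and that $Ad+\mu w=e$. Then*

$$
\|Pd\|\le2\chi\|(g,e)\|,\qquad \|Ad\|\le\|e\|+2\chi\mu\|(g,e)\|. \tag{3.1}
$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $A_I$, and put $\bar w=\Pi w$. Then $Ad=\Pi e-\mu\bar w$ and $K_I(G)(d_I,\bar w)=(-g,\Pi e-\mu\bar w)$.

Every null vector $(d'_I,w')$ of $K_I(G)$ has $Pd'=0$. This follows from regularity if $G=H$, and from $d'^T\widehat Hd'=0$ if $G=\widehat H$. Consequently $A_I^Tw'=0$, so $\Pi w'=0$. The map $(d,w)\mapsto(Pd,\Pi w)$ therefore annihilates the null space, and

$$
\|(Pd,\bar w)\|\le\chi\bigl(\|(g,e)\|+\mu\|\bar w\|\bigr).
$$

Hence $\|(Pd,\bar w)\|\le2\chi\|(g,e)\|$, which gives both bounds. ∎

Taking $G=H$, $\mu=1/\rho$, and $w=-\rho Ad$ shows that, for $d$ supported on $I$ and any $\rho\ge2\chi$,

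$$
Q_{II}d_I=0\iff Hd=0\ \text{ and }\ Ad=0. \tag{3.2}
$$

The inertia of $Q_{II}$ is therefore constant for $\rho\ge2\chi$. Any face that some penalty makes convex is already convex at $\rho=2\chi$.

For the convex matrix $\widehat H$, the estimate extends across faces. Consider the system

$$
\min\{x,\ g+\widehat Hx-A^Tw\}=0,\qquad Ax+\mu w=e. \tag{3.3}
$$

**Lemma 3.2.** *Let $0\le\mu\le1/(2\chi)$, and let $(x',w')$ and $(x'',w'')$ solve (3.3) with data $(g',e')$ and $(g'',e'')$. Then (3.1) holds with $d=x'-x''$, $g=g'-g''$, and $e=e'-e''$.*

*Proof.* If the data agree, complementarity gives $d^T\widehat Hd+\mu\|w'-w''\|^2\le0$. Thus $Px$ and $Ax$ are determined by the data.

System (3.3) is the KKT system of the convex problem of minimizing $g^Tx+\frac12x^T\widehat Hx+\frac12\mu\|w\|^2$ subject to $Ax+\mu w=e$ and $x\ge0$. For data on the segment joining $(g',e')$ and $(g'',e'')$, the corresponding convex combination of the two solutions is primal and dual feasible. The problem is then bounded below by weak duality. A quadratic that is bounded below on a nonempty polyhedron attains its minimum [10], so (3.3) is solvable along the whole segment.

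For each $I$, consider the points of the segment that admit a solution with $x$ supported on $I$ and $(g+\widehat Hx-A^Tw)_I=0$. They form a projection of a polyhedron, and hence a closed interval. These finitely many intervals cover the segment. Subdivide at their endpoints, apply Lemma 3.1 on each piece, and add the bounds. ∎

### 3.2. A merit function.

The following functions are used only in the analysis:

$$
\begin{aligned}
\phi(x)&=\min\{f(x')+h\|P(x'-x)\|^2\mid Ax'=b,\ x'\ge0\},\\
\psi(x,y)&=\min\{\mathcal L_\rho(x',y)+h\|P(x'-x)\|^2\mid x'\ge0\}.
\end{aligned}
$$

Both problems are convex. The first is bounded below by $f_{\min}$, so it has a minimizer $x_\phi$ and a multiplier $w$. The second is then bounded below by $\phi(x)-\|y-w\|^2/(2\rho)$, and has a minimizer $x_\psi$.

Both minimizers solve (3.3) with $g=c-2hPx$. For $x_\phi$ we have $(\mu,e)=(0,b)$, and for $x_\psi$ we have $(\mu,e)=(1/\rho,\,b+y/\rho)$. By Lemma 3.2 the residual $v(x,y):=Ax_\psi-b$ is well defined. Put

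$$
\Gamma=\phi-\psi,\qquad \Psi=\mathcal L_\rho+6\Gamma,\qquad \kappa=4h\chi .
$$

**Lemma 3.3.**

(a) *The function $\Gamma$ is nonnegative, has a Lipschitz gradient on $\mathbb R^n\times\mathbb R^m$, and vanishes at KKT pairs. If $x\ge0$, then $\Psi(x,y)\ge f_{\min}$.*

(b) *The gradient $\nabla_x\Gamma$ lies in the range of $P$, and*

$$
\|\nabla_x\Gamma(x,y)\|\le\kappa\|v(x,y)\|,\qquad \|v(x,y)-v(x',y)\|\le(\kappa/\rho)\|P(x-x')\|.
$$

(c) *If $x\ge0$, then $\|v(x,y)-(Ax-b)\|\le C\,\omega(x,\widetilde y(x,y))$.*

*Proof.* (a) Since $\mathcal L_\rho=f$ at feasible points, $\psi\le\phi$. For $x\ge0$ we also have $\psi\le\mathcal L_\rho$, and so

$$
\Psi=(\mathcal L_\rho-\psi)+5\Gamma+\phi\ge f_{\min}.
$$

At a KKT pair, $x'=x$ solves both convex problems, and $\Gamma=0$.

After $h\|Px\|^2$ is subtracted, $\phi$ and $\psi$ are finite concave functions with supergradients $-2hPx_\phi$ and $(-2hPx_\psi,-v)$. These are Lipschitz in $(x,y)$ by Lemma 3.2. A finite concave function with a continuous selection of supergradients is differentiable. Hence $\nabla\Gamma$ is Lipschitz, and $\nabla_x\Gamma=2hP(x_\psi-x_\phi)$.

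(b) The point $x_\psi$ also solves (3.3) with $(\mu,e)=(0,b+v)$. Lemma 3.2 gives $\|P(x_\psi-x_\phi)\|\le2\chi\|v\|$, which proves the first inequality. The second is the bound on $\|Ad\|$ in Lemma 3.2, with $\mu=1/\rho$ and no change in $e$.

(c) Let $\widetilde y=\widetilde y(x,y)$ and $r=\min\{x,z(x,\widetilde y)\}$. Then $(x-r,\widetilde y)$ solves (3.3) with $\mu=1/\rho$ and data

$$
(c-2hPx+\widehat Hr-r,\ \ b+y/\rho-Ar).
$$

Lemma 3.2 gives $\|A(x-r)-Ax_\psi\|\le C\|r\|$, and the claim follows. ∎

### 3.3. Convergence of inner iterations.

Fix $y$, and consider steps $x^{(0)},\dots,x^{(J)}$ of one inner loop. Write

$$
D=\sum_{j=1}^JD_j,\qquad R=\|P(x^{(J)}-x^{(0)})\|,\qquad I_j=\mathcal I(x^{(j)}),\qquad z^{(j)}=\nabla\mathcal L(x^{(j)}).
$$

The projection formula shows that $z^{(j-1)}$ equals $-\Delta_j/t_j$ on $I_j$ and is nonnegative off $I_j$. Since $z^{(j)}=z^{(j-1)}+Q\Delta_j$, it follows from (2.2) that

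$$
\|z^{(j)}_{I_j}\|+\|\min\{z^{(j)},0\}\|\le C\|\Delta_j\|,\qquad \|\Delta_j\|^2\le CD_j. \tag{3.4}
$$

The next estimate does the work that a proximal term does in other methods.

**Lemma 3.4** (displacement of an inner loop). *For every $J\ge1$,*

$$
R^2\le20\chi\nu ND/\sigma .
$$

*Proof.* Let $g_j=\|\Delta_j\|/t_j$ and $w_j=\widetilde y(x^{(j-1)},y)$. Then

$$
(c+Hx^{(j)}-A^Tw_j)_{I_j}=(H\Delta_j-\Delta_j/t_j)_{I_j},\qquad Ax^{(j)}+w_j/\rho-(b+y/\rho)=A\Delta_j .
$$

The two right-hand sides together have norm at most $\nu g_j$. If $I_i=I_j$, subtracting the equations for $i$ and $j$ eliminates $b$, $c$, and $y$. Lemma 3.1 gives

$$
\|P(x^{(j)}-x^{(i)})\|\le2\chi\nu(g_i+g_j). \tag{3.5}
$$

Assume $R>0$. Let $a=P(x^{(J)}-x^{(0)})/R$ and $\tau_j=a^Tx^{(j)}$, so that $\tau_J-\tau_0=R$. For each set that occurs among $I_1,\dots,I_J$, choose an occurrence $i$ with the smallest $g_i$. Let $\mathcal T$ consist of the corresponding numbers $\tau_i$, of which there are at most $N$.

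By (3.5), every $\tau$ between $\tau_{j-1}$ and $\tau_j$ satisfies

$$
\operatorname{dist}(\tau,\mathcal T)\le4\chi\nu g_j+\|\Delta_j\|\le5\chi\nu g_j .
$$

These intervals cover $[\tau_0,\tau_J]$, and the $j$th has length at most $\|\Delta_j\|$. Therefore

$$
\int_{\tau_0}^{\tau_J}\operatorname{dist}(\tau,\mathcal T)\,d\tau\le5\chi\nu\sum_j\|\Delta_j\|^2/t_j\le5\chi\nu D/\sigma .
$$

On the other hand, the integrand exceeds $r$ on a set of measure at least $R-2Nr$. Integration over $0\le r\le R/(2N)$ shows that the integral is at least $R^2/(4N)$. ∎

**Lemma 3.5** (finite inner loops). *If $v$ is either $v(x^{(0)},y)$ or $v(x^{(J)},y)$, then*

$$
\Psi(x^{(J)},y)\le\Psi(x^{(0)},y)-\tfrac12D+\tfrac12\rho\|v\|^2. \tag{3.6}
$$

*If an inner loop is continued indefinitely, all sufficiently late iterates are acceptable.*

*Proof.* Integrate the bounds of Lemma 3.3(b) along the segment between $x^{(0)}$ and $x^{(J)}$, starting at the endpoint that defines $v$. This gives

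$$
6\,|\Gamma(x^{(J)},y)-\Gamma(x^{(0)},y)|\le6\kappa R\|v\|+3\kappa^2R^2/\rho\le\tfrac12\rho\|v\|^2+21\kappa^2R^2/\rho .
$$

By Lemma 3.4 and (2.3), the last term is at most $(6720/2^{14})D\le D/2$. This proves (3.6).

With $v=v(x^{(0)},y)$, the bound $\Psi\ge f_{\min}$ shows that $D$ is bounded independently of $J$. Hence $D_j\to0$. By (3.4), $\|\min\{x^{(j)},z^{(j)}\}\|\to0$, and (2.1) eventually holds. ∎

Lemma 3.4 does not see motion in the null space of $H$. For that we need a bound whose constant may depend on $c$ and $\rho$.

**Lemma 3.6.** *There is a constant $C$, independent of $y$, $x^{(0)}$, and $J$, such that $\sum_j\|\Delta_j\|\le C(\sqrt D+D)$.*

*Proof.* It suffices to bound the sum over the steps with $I_j=I$, for one set $I$. By (3.2), the projection of $[\nabla\mathcal L(x)]_I$ onto the null space of $Q_{II}$ is a vector $\bar c$ that does not depend on $x$ or $y$.

If $\bar c\ne0$, then (3.4) gives $\|\bar c\|\le C\|\Delta_j\|$, and hence $\|\Delta_j\|\le CD_j$. The sum is at most $CD$.

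If $\bar c=0$, then $\mathcal L$ has a stationary value $\lambda$ on the space of vectors supported on $I$, and

$$
\mathcal L(x^{(j)})-\lambda=\tfrac12(z_I^{(j)})^TQ_{II}^\dagger z_I^{(j)}.
$$

By (3.4), $|\tau-\lambda|\le CD_j$ for $\tau\in[\mathcal L(x^{(j)}),\mathcal L(x^{(j-1)})]$. Consequently

$$
\|\Delta_j\|\le C\sqrt{D_j}\le C\int_{\mathcal L(x^{(j)})}^{\mathcal L(x^{(j-1)})}|\tau-\lambda|^{-1/2}\,d\tau .
$$

The ranges of integration have disjoint interiors and lie in an interval of length $D$. The integrals therefore sum to at most $4\sqrt D$. ∎

### 3.4. Convergence of outer iterations.

We can now prove the first main result.

**Theorem 3.7** (global convergence with a uniform penalty). *Let $(H,A)$ be regular, and let $\rho\ge\bar\rho$, with $\bar\rho$ given by (2.3). Let $b$ and $c$ be any vectors for which (GQP) has a global minimizer. Then Algorithm 1 is well defined for every $x^0\ge0$, every $y^0$, and every initial filter. Its iterates satisfy*

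$$
\sum_k\bigl(\|x^k-x^{k-1}\|+\|y^k-y^{k-1}\|\bigr)<\infty
$$

*and converge to a KKT pair of (GQP).*

*Proof.* Write $\Psi^k=\Psi(x^k,y^k)$, and let $D^k$ be the total decrease in the $k$th inner loop. Constants may now also depend on the starting point.

*Step 1 (descent).* Let $u=Ax^k-b$ and $v=v(x^k,y^{k-1})$. At a point $x'\ge0$ with $u'=Ax'-b$, the convex objective that defines $\psi(x^k,y^{k-1})$ exceeds its minimum by at least $\frac12\rho\|u'-v\|^2$. Replacing $y^{k-1}$ by $y^k$ adds $\rho u^Tu'$ to that objective. Minimizing over $u'$ gives

$$
\psi(x^k,y^k)-\psi(x^k,y^{k-1})\ge\rho u^Tv-\tfrac12\rho\|u\|^2=\tfrac12\rho\bigl(\|v\|^2-\|u-v\|^2\bigr).
$$

The same replacement increases $\mathcal L_\rho$ by $\rho\|u\|^2$. Together with (3.6), this yields

$$
\Psi^k-\Psi^{k-1}\le-\tfrac12D^k+\rho\|u\|^2-\tfrac52\rho\|v\|^2+3\rho\|u-v\|^2 .
$$

Now use $\|v\|^2\ge\frac12\|u\|^2-\|u-v\|^2$ and Lemma 3.3(c). We obtain

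$$
\Psi^k+a_k^2\le\Psi^{k-1}+C(\omega^k)^2,\qquad a_k:=\bigl(\tfrac12D^k+\tfrac14\rho(\eta^k)^2\bigr)^{1/2}. \tag{3.7}
$$

*Step 2 (the errors are summable).* Let $E=\max_{k\le K}\eta^k$. Sum (3.7), and use $\Psi\ge f_{\min}$, $\omega^k\le U$, and Lemma 2.1. The result is $E^2\le C(1+\log(1+E))$, so $E$ is bounded independently of $K$. Hence $\sum\omega^k<\infty$. By (3.7), $\sum a_k^2<\infty$ and $\Psi^k$ has a finite limit $\Psi^*$.

*Step 3 (an error bound).* For each $I$, define a polyhedron of KKT pairs by

$$
\mathcal S(I)=\{(x,y)\mid Ax=b,\ x\ge0,\ z(x,y)\ge0,\ z_I(x,y)=0,\ x_i=0\text{ for }i\notin I\}. \tag{3.8}
$$

The function $f$ is constant on $\mathcal S(I)$, because any two of its points satisfy

$$
f(x')-f(x)=\tfrac12(\nabla f(x)+\nabla f(x'))^T(x'-x)=0.
$$

Let $I^k=\mathcal I(x^k)$. By (3.4), applied to the last inner step, $(x^k,y^k)$ violates the constraints of $\mathcal S(I^k)$ by at most $Ca_k$. A linear system that can be satisfied with arbitrarily small violation is consistent. Since $a_k\to0$,

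$$
\mathcal S(I^k)\ne\emptyset\quad\text{for all large }k. \tag{3.9}
$$

By Hoffman's theorem [13], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. For large $k$ there is thus a pair $(\bar x,\bar y)\in\mathcal S(I^k)$ within $Ca_k$ of $(x^k,y^k)$.

The gradient of $\mathcal L_\rho$ at this pair is $(z(\bar x,\bar y),0)$, and $z(\bar x,\bar y)^T(x^k-\bar x)=0$. By Lemma 3.3(a), both $\Gamma$ and $\nabla\Gamma$ vanish there. Hence $|\Psi^k-f(\bar x)|\le Ca_k^2$. Only finitely many values $f(\bar x)$ are possible, so $f(\bar x)=\Psi^*$ for large $k$. With $F_k=\Psi^k-\Psi^*$, there is therefore a $\lambda\in(0,1)$ such that $\lambda|F_k|\le a_k^2$ for all large $k$.

*Step 4 (finite length).* For large $k$, (3.7) now gives

$$
F_k+\lambda|F_k|\le F_{k-1}+C(\omega^k)^2.
$$

The positive and negative parts of $F_k$ consequently satisfy

$$
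\sqrt{F_k^+}\le(1+\lambda)^{-1/2}\sqrt{F_{k-1}^+}+C\omega^k,\qquad
\sqrt{F_{k-1}^-}\le(1-\lambda)^{1/2}\sqrt{F_k^-}+C\omega^k .
$$

Sum each inequality over a finite range of $k$. The boundary terms are bounded and $\sum\omega^k<\infty$, so $\sum\sqrt{|F_k|}<\infty$. Then (3.7) gives $\sum a_k<\infty$.

Finally, $\|y^k-y^{k-1}\|=\rho\eta^k\le Ca_k$, and Lemma 3.6 gives $\|x^k-x^{k-1}\|\le C(a_k+a_k^2)$. The iterates thus have finite length. Their limit is a KKT pair because $\omega^k\to0$ and $\eta^k\to0$. ∎

For regular pairs and $\rho\ge\bar\rho$, this also answers a question in [11, section 6]: gradient-projection steps alone, stopped at the first acceptable point, suffice for convergence.

## 4. Finite termination.

We add a second phase. After iteration $k$, put $I=I^k$ and compute the minimum-norm solution, if there is one, of

$$
K_I(H)\begin{pmatrix}\Delta x_I\\\Delta y\end{pmatrix}=\begin{pmatrix}z_I(x^k,y^k)\\b-Ax^k\end{pmatrix}, \tag{4.1}
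$$

with $\Delta x$ supported on $I$. Stop if $(x^k+\Delta x,y^k+\Delta y)$ is a KKT pair. Otherwise continue from $(x^k,y^k)$. At most once for each $I$, the method may instead continue from an acceptable point with $x\ge0$ found by a search along $(\Delta x,\Delta y)$, updating the filter as in step 3.

**Corollary 4.1.** *Under the assumptions of Theorem 3.7, one of the following holds for the two-phase method:*

1. *It stops at a KKT pair after finitely many iterations.*
2. *It converges to a KKT pair that violates strict complementarity, and for all large $k$ the matrix $K_{I^k}(H)$ is singular and $\mathcal S(I^k)$ is nonempty.*

*In particular, termination is always finite if the linear feasibility problem (3.8) is solved whenever (4.1) is singular.*

*Proof.* Suppose that the method does not stop. After the last of the finitely many second-order moves it coincides with Algorithm 1. The iterates therefore converge to a KKT pair $(x^*,y^*)$, and (3.9) holds. For large $k$, each point of $\mathcal S(I^k)$ yields a solution of (4.1). If the matrix were nonsingular, the method would stop.

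Suppose that $x^*+z(x^*,y^*)>0$. Since $x^k\to x^*$ and $z_{I^k}(x^k,y^k)\to0$, we have $I^k=\mathcal I(x^*)$ for large $k$. The minimum-norm solutions of (4.1) tend to zero. The trial point thus satisfies the equations in (3.8), and eventually the inequalities as well. Again the method would stop. ∎

## 5. Lower bounds on the penalty parameter.

Every face that can be convexified is convex at $\rho=2\chi$, yet (2.3) contains the additional factor $N$. We now show that a factor of exponential size is needed.

### 5.1. An exponential lower bound.

The example uses a chain of linear constraints whose optimal cost approximates a parabola with exponentially many pieces. One concave term nearly cancels this parabola. Each face is well conditioned, but on a large scale the problem behaves like one with an almost singular reduced Hessian.

Fix $\ell\ge6$, and put

$$
\Lambda=10\ell,\qquad M=6\ell\,2^\ell,\qquad M_i=2^{1-i}M,\qquad \epsilon=5\cdot2^{-\ell},\qquad\theta=1-\epsilon .
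$$

Then $M_{\ell+1}=6\ell$, $\epsilon M=30\ell$, and $\theta M_i>3$ for $i\le\ell+1$. The variables are $x_0\ge0$ and $p_i,q_i\ge0$ for $1\le i\le\ell$. Abbreviate $\xi_i=p_i-q_i$ and $r_i=p_i+q_i$, with $\xi_{\ell+1}=r_{\ell+1}=0$. The problem is

$$
\text{(KM)}\qquad
\begin{array}{ll}
\text{minimize}&2Mx_0-\frac12x_0^2+\sum_{i=2}^\ell M_i\xi_i\\[2pt]
\text{subject to}&\xi_1-x_0=-2M,\\[2pt]
&\Lambda(\xi_{i+1}-r_i)=-\Lambda\theta M_{i+1},\quad 1\le i\le\ell .
\end{array}
$$

Thus $n=2\ell+1$ and $m=\ell+1$, and we number the constraints from $0$ to $\ell$. There is a feasible point with $\xi=0$. Every feasible point has $r_i\le M_i$ and $M\le x_0\le3M$. The Hessian has a single nonzero entry, equal to $-1$, so the pair $(H,A)$ is regular.

**Lemma 5.1.** *For (KM), $\|A\|=O(n)$ and $\chi=O(n^4)$. The quantity (2.4) is at most $m^2$ whenever $A_I$ has full row rank.*

*Proof.* Rows and columns of $A$ have at most four nonzeros, each of size at most $\Lambda$. Hence $\|A\|=O(n)$.

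Replace $\Lambda$ by $1$ for the moment, and let $B$ be a nonsingular square submatrix of $A$. Let $w$ be such that $B^Tw$ is a coordinate vector. Each equation of this system has at most two terms, with coefficients $\pm1$. The vector $\operatorname{sign}(w)$ therefore satisfies the homogeneous equations, whose solution space is a line. Thus $w=t\operatorname{sign}(w)$, and the remaining equation shows that $1/t$ is a positive integer. The entries of $B^{-1}$ are therefore at most $1$ in magnitude, and restoring $\Lambda$ preserves this bound. Using basic solutions, we obtain $\|A_I^\dagger\|\le m$ for every $I$. This bounds (2.4).

Here $\widehat H=-H$. Let $G=\pm H_{II}$, and let the columns of $Z$ be an orthonormal basis of the null space of $A_I$. If $Z^TGZ\ne0$, its one nonzero eigenvalue has magnitude $1/\|d\|^2$, where $d$ is the shortest null vector of $A_I$ whose $x_0$-component is $1$. The $x_0$-column of $A$ has norm one, so a basic solution gives $\|d\|^2\le1+m^2$.

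A consistent system $-Gd+A_I^Tw=g$, $A_Id=e$ is solved by

$$
d=A_I^\dagger e-Z(Z^TGZ)^\dagger Z^T(g+GA_I^\dagger e),\qquad w=(A_I^T)^\dagger(g+Gd).
$$

This solution has norm $O(m^4)\|(g,e)\|$, which bounds $\chi$. ∎

Let $y^0$ have the components $M,\ M_1/\Lambda,\dots,M_\ell/\Lambda$. Replacing $c$ by $c-A^Ty^0$ merely translates the multipliers, so the next theorem applies equally to that problem started from $y=0$.

**Theorem 5.2** (exponential penalties are necessary). *Let $\ell\ge6$. Starting from $y^0$, let $x^k\ge0$, $y^k$, and $\rho^k$ be any finite or infinite sequences for (KM) such that, for $k\ge1$,*

$$
y^k=y^{k-1}-\rho^k(Ax^k-b),\qquad \omega(x^k,y^k)\le1,\qquad 5\le\rho^k\le2^\ell/10. \tag{5.1}
$$

*Then $\|Ax^k-b\|\ge1$ for every $k\ge1$. If the sequences are infinite, then $|x_0^k-x_0^{k-1}|\ge M$ for infinitely many $k$.*

*Proof.* For a multiplier vector $y$, put $\pi_0=y_0$ and $\pi_i=\Lambda y_i$ for $i\ge1$. Define

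$$
d_1=\pi_0,\qquad d_i=\pi_{i-1}-M_i\quad(2\le i\le\ell+1),\qquad s_i=\pi_i-|d_i|\quad(1\le i\le\ell),
$$

$$
V=\Lambda^{-2}\sum_{i=1}^\ell(\ell+1-i)s_i,\qquad W=|\pi_0|-3V .
$$

The components of $z(x,y)$ that belong to $x_0$, $p_i$, and $q_i$ are, respectively,

$$
z_0=2M-x_0+\pi_0,\qquad \pi_i-d_i,\qquad \pi_i+d_i .
$$

The condition $\omega\le1$ implies that every component of $z$ is at least $-1$. It also implies that a variable and its component of $z$ cannot both exceed $1$.

We prove by induction that every $y^k$ satisfies

$$
|\pi_0|\le2M,\qquad s_i\ge-1\ \text{ and }\ \pi_i\le3M\quad(1\le i\le\ell),\qquad W\ge0.9M. \tag{5.2}
$$

The middle conditions give $-0.01\le V\le0.03M$, and so (5.2) implies $|\pi_0|\ge M/2$. For $y^0$ we have $s_i=0$ and $W=M$, and (5.2) holds.

Consider one iteration, with penalty $\rho$. Primes mark the old quantities, which satisfy (5.2). Put

$$
u_0=\xi_1-x_0+2M,\qquad u_i=\xi_{i+1}-r_i+\theta M_{i+1},\qquad T=\sum_{i=1}^\ell|u_i| .
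$$

The update reads $\pi_0=\pi_0'-\rho u_0$ and $\delta_i:=\pi_i-\pi_i'=-\Lambda^2\rho u_i$ for $i\ge1$. Since $z\ge-1$, we have $\pi_i\ge s_i\ge-1$.

*Step 1 (the chain follows $\pi_0$).* Let $[t]_i$ be the projection of $t$ onto $[-M_i,M_i]$, and let $e_i=\xi_i-\theta[d_i]_i$. Let $\bar\pi_i$ be the projection of $\pi_i$ onto $[0,M_i]$. Then $\bar\pi_i=M_{i+1}+[d_{i+1}]_{i+1}$, and so

$$
r_i-\theta\bar\pi_i=e_{i+1}-u_i .
$$

Suppose first that the components of $z$ for $p_i$ and $q_i$ are nonnegative and exactly complementary to these variables. Then $|e_i|\le|r_i-\theta\bar\pi_i|$, as three cases show:

- If $p_i=q_i=0$, the inequality follows from $|d_i|\le\pi_i$.
- If both are positive, then $\pi_i=d_i=0$, and $|\xi_i|\le r_i$.
- If exactly one is positive, then $(\xi_i,d_i)=\pm(r_i,\pi_i)$, and equality holds.

In general, exact complementarity is restored by subtracting $\min\{x,z\}$ from both $x$ and $z$ in these two components. This changes $\xi_i$ and $r_i$ by at most $2$. It changes $\pi_i$ and $d_i$, viewed as the half-sum and half-difference of the two components of $z$, by at most $1$. Hence $|e_i|\le|e_{i+1}|+|u_i|+6$. Since $|e_{\ell+1}|\le6\ell$,

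$$
|e_1|+1\le T+13\ell . \tag{5.3}
$$

*Step 2 (upper bounds).* Suppose that $s_i>1$ and $\pi_i>M$. Then $r_i\le2$. If $i<\ell$, then $\pi_{i+1}+d_{i+1}>M/2-1>1$, so $q_{i+1}\le1$. Thus $\xi_{i+1}\ge-1$, which also holds for $i=\ell$. It follows that $u_i\ge\theta M_{i+1}-3>0$, and hence $\pi_i<\pi_i'\le3M$.

In all cases, therefore, $\pi_i\le\max\{|d_i|+1,3M\}$. For $i\ge2$ we have $|d_i|+1\le\max\{\pi_{i-1},3M\}$. Induction on $i$ gives

$$
\pi_i\le\max\{|\pi_0|+1,\ 3M\}. \tag{5.4}
$$

Thus $|\delta_i|\le|\pi_0|+4M$ and $\rho T\le(|\pi_0|+4M)/100$. Since $13\ell\rho\le M/4$, (5.3) yields

$$
\rho(|e_1|+1)\le|\pi_0|/100+M/3. \tag{5.5}
$$

If $z_0>1$, then $x_0\le1$ and $\pi_0>-2M$. In that case $u_0\ge M-|e_1|-1$, and the update gives $\pi_0\le2M-5M+|\pi_0|/100+M/3$. This contradicts $\pi_0>-2M$. Hence $|z_0|\le1$. Eliminating $x_0$ from $u_0$, we obtain

$$
\pi_0'=\pi_0+\rho u_0,\qquad u_0=\theta[\pi_0]_1-\pi_0+e_1+z_0. \tag{5.6}
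$$

By (5.5) and (5.6), $(\rho-1.01)|\pi_0|\le(\rho+7/3)M$. Since $\rho\ge5$, this gives $|\pi_0|\le2M$. With (5.4), all conditions in (5.2) are now proved except the one on $W$.

*Step 3 (variation of the other multipliers).* We claim that $s_i>1$ implies $\delta_i\le2\ell$. Suppose instead that $s_i>1$ and $\delta_i>2\ell$. Then $r_i\le2$ and $u_i<0$, so $\xi_{i+1}\le2-\theta M_{i+1}<-1$. Thus $i<\ell$ and $q_{i+1}>1$, which forces $\pi_{i+1}+d_{i+1}\le1$. The old value of this quantity is at least $-1$, so $\delta_{i+1}+\delta_i\le2$. Hence, for $j=i+1$,

$$
r_j\ge\theta M_j-2,\qquad \delta_j\le2(j-i)-2\ell . \tag{5.7}
$$

If (5.7) holds for some $j\le\ell$, then $u_j\ge0$ and $\xi_{j+1}\ge\theta M_{j+1}-2>1$. Thus $j<\ell$ and $p_{j+1}>1$, which forces $\pi_{j+1}-d_{j+1}\le1$. Comparison with the old value gives $\delta_{j+1}-\delta_j\le2$. So (5.7) holds for $j+1\le\ell$. This cannot continue indefinitely, and the claim follows.

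Put $\delta_0=|\pi_0|-|\pi_0'|$ and $\alpha_i=|d_i|-|d_i'|$. Then $|\alpha_i|\le|\delta_{i-1}|$ and $\delta_i=\alpha_i+s_i-s_i'$ for $1\le i\le\ell$. If $s_i\le1$, then $\delta_i\le\alpha_i+2$. Together with the claim, this gives $\max\{\delta_i,0\}\le\max\{\alpha_i,0\}+2\ell$ in all cases. Therefore

$$
|\delta_i|=2\max\{\delta_i,0\}-\delta_i\le|\delta_{i-1}|-(s_i-s_i')+4\ell .
$$

Iterating and summing over $i$, we obtain

$$
\rho T=\Lambda^{-2}\sum_{i=1}^\ell|\delta_i|\le|\delta_0|/100-(V-V')+\ell/25. \tag{5.8}
$$

*Step 4 (the lower bound on $W$).* Call the iteration a *reversal* if $|\pi_0|>M$ and $\pi_0\pi_0'<0$. After a reversal, $W\ge M-0.09M$, as required.

Otherwise, either $|\pi_0|\le M$, or $\pi_0$ and $\pi_0'$ have the same sign. Since $\rho\epsilon\le\frac12$, in both cases (5.3) and (5.6) give

$$
|\pi_0'|\le(1-\rho\epsilon)|\pi_0|+\rho(T+13\ell).
$$

Now $\epsilon|\pi_0'|\ge15\ell$, so $(1-\rho\epsilon)\delta_0\ge2\ell\rho-\rho T$. It follows that $\delta_0\ge10\ell-2\rho T$. The function $t\mapsto t-0.03|t|$ is increasing, and hence $\delta_0-0.03|\delta_0|\ge9\ell-3\rho T$. By (5.8),

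$$
W-W'=\delta_0-3(V-V')\ge\delta_0-0.03|\delta_0|+3\rho T-3\ell/25\ge8\ell . \tag{5.9}
$$

This completes the induction.

*Step 5 (conclusions).* By (5.2), (5.3), and (5.6),

$$
|u_0|\ge\epsilon|\pi_0|-T-13\ell\ge2\ell-T.
$$

The 1-norm of $Ax-b$ is thus at least $2\ell$, and $\|Ax-b\|\ge2\ell/\sqrt{\ell+1}\ge1$.

The quantity $W$ is bounded, so (5.9) shows that an infinite sequence contains infinitely many reversals. A reversal changes $\pi_0$ by at least $3M/2$. Since $|z_0|\le1$ at every iterate with $k\ge1$, a reversal with $k\ge2$ changes $x_0$ by at least $3M/2-2\ge M$. ∎

The theorem places no restriction on how the subproblems are solved, or on how the penalties are chosen within the stated range. Scaling $b$, $c$, and $y^0$ replaces the tolerance $1$ by any prescribed $U$.

For $\ell\ge12$ we have $2m^2\le2^\ell/10$. By Lemma 5.1, the first-order version of QPFIL, run with rule (2.4), $\rho^0=5$, and $U\le1$, then never leaves the range in (5.1). Its outer iterates stay bounded away from feasibility, so the single-limit-point hypothesis of [11, Theorem 3.7] cannot be dropped. For large $\ell$ the same holds for any rule whose values are at least $5$ and are bounded by a polynomial in $n$, $h$, $\|A\|$, and $\chi$.

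### 5.2. Two examples with no threshold.

The first example, a two-variable relative of the one in [22], shows that regularity cannot be omitted from Theorem 3.7.

*Example 5.3.* Let

$$
H=-\begin{pmatrix}1&2\\2&3\end{pmatrix},\qquad A=(1\ \ 1),\qquad b=1,\qquad c=(2,3),\qquad\rho\ge10 .
$$

The pair is not regular, since $H(1,-1)^T=A^T$. Let the old multiplier $y'$ lie in $Y=[-1,-1/\rho]\cup[1+1/\rho,2]$. Suppose that $\omega(x,y)=0$, where $y=y'-\rho u$ and $u=x_1+x_2-1$. Since $z_1-z_2=u$, there are three cases:

- If $u>0$, then $x_1=0$, $y=-3u$, and $y'=(\rho-3)u>0$.
- If $u<0$, then $x_2=0$. Also $x_1>0$, since otherwise $y\ge9$ and $z_1<0$. Hence $y=1-u$ and $y'=1+(\rho-1)u<1$.
- If $u=0$, then $y'=x_1\in[0,1]$, which is excluded.

Thus $y=-3y'/(\rho-3)$ on the right component of $Y$, and $y=1+(1-y')/(\rho-1)$ on the left. Each component is mapped into the interior of the other.

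The entries of $Q$ are positive, so the pairs $(x,y')$ with $x\ge0$, $y'\in Y$, and $\omega\le1$ form a compact set. The alternation therefore persists under a sufficiently small positive tolerance on $\omega$. Scaling $b$, $c$, and $Y$ makes that tolerance equal to $U$. Hence no $\rho\ge10$ works for all data, whatever the inner solver.

The second example shows that solving the subproblems globally can destroy convergence. Oscillation between tied global minimizers is also observed in [8].

*Example 5.4.* Let $H=\operatorname{diag}(0,-1)$, $A=(1\ \ 1)$, $b=1$, $c=(0,\frac12)$, and $\rho\ge2$. The pair is regular. The subproblem is coercive on the orthant and strictly concave along $(1,-1)$, so its minimizers lie on the axes. For $-1\le y\le0$, the minimum values on the $x_1$-axis and the $x_2$-axis are

$$
-\frac{y^2}{2\rho}\qquad\text{and}\qquad-\frac{(y+\frac12)^2}{2(\rho-1)} .
$$

At $y=0$ the second is smaller, and the new multiplier is $-\rho/(2\rho-2)$. At that value the first is smaller, and the new multiplier is $0$. Global minimization thus cycles for every $\rho\ge2$, whereas Algorithm 1 converges for every $\rho\ge\bar\rho$.

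## 6. Discussion and conclusions.

For regular pairs and gradient-projection inner iterations, the penalty parameter can be separated from the multipliers globally, and from the vector data as well. The required value, however, is not bounded by any polynomial in the dimension and the conditioning of the faces. Formula (2.3) establishes existence and worst-case order, and is not intended as a practical setting.

Three questions remain. The first concerns the exponent: up to polynomial factors, the worst-case threshold for polynomially conditioned regular pairs lies between $2^{n/2}$ and $2^n$. The second is to characterize the pairs that admit a uniform threshold. Example 5.3 shows that some irregular pairs do not, but we do not claim that all of them fail. The third concerns faster inner solvers. Theorem 3.7 does not cover conjugate-gradient steps within a face, and an extension would need an analogue of Lemma 3.4. Example 5.4 shows that decrease of the augmented Lagrangian alone is not enough.
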